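# SHARP CONDITION NUMBER EXPONENTS FOR HIDDEN ROW DOMINANCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Morris showed that a positive definite matrix $A$ need not satisfy $AC=B$ with $C$ and $B$ positive row diagonally dominant. We ask how much is gained if the factors may be rectangular and dominance is replaced by other row conditions that force $A$ to be a $P$-matrix. Each row is required to lie in a fixed convex cone, the same for both factors. Consider the $n\times n$ symmetric positive definite matrices of condition number at most $1+n^{-\alpha}$, with $\alpha$ fixed. If $\alpha>1/6$, an explicit semidefinite program of polynomial size factors all of them. If $0\le\alpha<1/6$, every choice of cones that factors all of them needs at least $\exp(n^{(1-6\alpha)/4-o(1)})$ columns. For linear programs of this form the critical exponent is $1/2$, which diagonal dominance already attains.

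**Key words.** Diagonal dominance, $P$-matrices, Condition number, Semidefinite programming, Lower bounds.

**AMS subject classifications.** 15A23, 15A39, 15B48, 90C22.

## 1. Introduction and Terminology.

A real square matrix is a *$P$-matrix* if it has only positive principal minors. It is *positive row diagonally dominant* if, in each row, the diagonal entry exceeds the sum of the moduli of the other entries. A matrix $A$ is *hidden positive row diagonally dominant* (*hprdd*) if $AC=B$ for two such dominant matrices $C$ and $B$.

Tsatsomeros [13] proved that hprdd matrices are $P$-matrices. Morris [9] gave a linear program that recognizes them, and with it found a $4\times4$ positive definite matrix that is not hprdd. Morris and Namiki [10] went on to study polynomially recognizable classes that enclose the $P$-matrices from both sides. Recognizing all $P$-matrices is co-NP-complete [5], but this does not explain why the test should miss positive definite matrices. One may hope to repair it by choosing a better condition on the rows.

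By a *cone* we mean a nonempty convex set closed under multiplication by positive scalars. A *row system* of *order* $n\ge2$ and *width* $m$ is a list $\mathcal K=(K_1,\dots,K_n)$ of cones in $\mathbb R^m$ such that any vectors $c_1\in K_1,\dots,c_n\in K_n$ are linearly independent. In particular, $m\ge n$. An $n\times n$ matrix $A$ is *hidden $\mathcal K$* if $AC=B$ for some $n\times m$ matrices $C$ and $B$ whose $i$th rows lie in $K_i$ for all $i$.

The independence condition is exactly what makes every hidden $\mathcal K$ matrix a $P$-matrix. If $T$ is diagonal with entries in $[0,1]$, then $(I-T+TA)C=(I-T)C+TB$ has rank $n$. So $\det(I-T+TA)$ never vanishes, and it is positive by continuity from $T=0$. Its values at the $0/1$ matrices $T$ are the principal minors of $A$. Conversely, if $v^TC=0$ for a unit vector $v$, then the singular matrix $A=I-vv^T$ satisfies $AC=C$.

A row system is *polyhedral of size $N$* if there are matrices $F_i,G_i$ with

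$$K_i=\{G_i\lambda:\ \lambda\in\mathbb R^{N_i},\ F_i\lambda=0,\ \lambda>0\},\qquad N_1+\dots+N_n=N.$$

The search for $C$ and $B$ is then a linear program in $2N$ variables. The system of [9] has width $n$ and size $2n(n-1)$.

We say that $\mathcal K$ *covers* $\kappa>1$ if every symmetric positive definite matrix of order $n$ and spectral condition number at most $\kappa$ is hidden $\mathcal K$. Throughout, we write

$$\varepsilon=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

Then $\varepsilon<(\kappa-1)/4$, and $\varepsilon>(\kappa-1)/6$ when $\kappa\le2$. Up to a positive scalar, which does not affect the hidden $\mathcal K$ property, the matrices to be covered are

$$A=(I+M)(I-M)^{-1},\qquad \|M\|\le\varepsilon, \tag{1.1}$$

with $M$ symmetric. If $\varepsilon<n^{-1/2}$, then $I-M$ and $I+M$ are positive row diagonally dominant. Thus diagonal dominance covers $1+4n^{-1/2}$.

We determine how far this exponent can be improved. Fix $\alpha\ge0$ and let $\kappa=1+n^{-\alpha}$.

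1. If $\alpha<1/2$, no polyhedral row systems of polynomial size cover $\kappa$.
2. If $\alpha>1/6$, then $\kappa$ is covered by row systems of polynomial width, whose hidden classes are described by semidefinite programs of polynomial size.
3. If $\alpha<1/6$, no row systems of polynomial width cover $\kappa$, even if membership in their cones is arbitrarily hard to test.

The lower bounds concern factorizations of the form just defined, and they use no complexity assumption. When $n$ is a power of 2, one of the matrices missed is always of the form

$$I+\frac{\kappa-1}{\kappa+1}\,H,$$

where $\sqrt n\,H$ is a symmetric Hadamard matrix.

We know of no earlier published bounds of this kind, but several of the tools are borrowed. Polynomial solutions of parameter-dependent inequalities and sum-of-squares certificates are standard in optimization [1, 11]. The linear programming bound uses Yannakakis's factorization argument [14] and Chang's inequality (see [8]), a combination due to Chan, Lee, Raghavendra and Steurer [3]. Both lower bounds use Forster's scaling theorem [6], which Razborov and Sherstov [12] combined with polynomial approximation to bound sign-rank.

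Norms are Euclidean or spectral, and logarithms are natural unless indicated. The vector of ones is $e$, the entrywise product is $\circ$, and $|M|=(|m_{ij}|)$. We let $Q=\{-1,1\}^n$ and write $\mathbb E$ for the average over $Q$. A function $f$ on $Q$ has a unique multilinear expansion $\sum_S\hat f(S)\chi_S$, where $\chi_S(s)=\prod_{j\in S}s_j$ and $\hat f(S)=\mathbb E f\chi_S$.

## 2. The Semidefinite Program.

For $D\ge1$, let $V_D$ be the space of functions on $Q$ of degree at most $D$. Listing coefficients identifies it with $\mathbb R^m$, where $m\le(n+1)^D$. Let $\Sigma_D$ be the set of functions on $Q$ that are sums of squares of members of $V_D$. Define

$$K_i^D=\{f\in V_D:\ s_if-\delta\in\Sigma_D\text{ for some }\delta>0\}.$$

Suppose that $f_i\in K_i^D$ and $0\neq t\in\mathbb R^n$. At a point $s\in Q$ with all $s_it_i\ge0$ we have $\sum_it_if_i(s)>0$. These cones therefore form a row system $\mathcal K^D$.

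By scaling, $A$ is hidden $\mathcal K^D$ if and only if there is a vector $c=(c_1,\dots,c_n)^T$ of members of $V_D$ with

$$s_ic_i-1\in\Sigma_D,\qquad s_i(Ac)_i-1\in\Sigma_D\qquad(1\le i\le n).$$

This is a semidefinite program with $2n$ matrix variables of order $m$ and at most $2n(n+1)^{2D}$ equations.

Since $1\pm s_is_j=(s_i\pm s_j)^2/2$ on $Q$, linear functions $c_i$ show that every hprdd matrix is hidden $\mathcal K^1$. At the other end, every $P$-matrix is hidden $\mathcal K^n$. Indeed, a $P$-matrix maps some positive vector to a positive vector [4], and applying this to each $\operatorname{diag}(s)A\operatorname{diag}(s)$ gives the values $c(s)$.

Let $A$ be as in (1.1), with $M$ not necessarily symmetric. It suffices to find a vector $y$ of members of $V_D$ with $(y\pm My)_i\in K_i^D$ for all $i$. The coefficient matrices of $y-My$ and $y+My$ then serve as $C$ and $B$. We start from $y=s$ and correct it repeatedly, bounding the errors alternately by squares and by the triangle inequality.

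Put $b=2\varepsilon^3\sqrt n$, and suppose that $b^{2^r}\le\varepsilon^2/2$ for some integer $r\ge0$. Define

$$\theta_k=2^{-k-2},\qquad a_k=\frac{b^{2^k}}{2^{k+1}\varepsilon^3},\qquad d_k=2^{k+1}-2.$$

Then $a_0=\sqrt n$, $a_{k+1}=\varepsilon^3a_k^2/(4\theta_k)$, and $\varepsilon a_r\le\theta_r$. Define vectors of functions on $Q$ by $p^0=e$ and

$$h^k=M(s\circ p^k),\qquad q^k=\frac{h^k\circ h^k}{4\theta_k},\qquad p^{k+1}=|M|\,q^k.$$

The entries of $p^k$, $h^k$ and $q^k$ have degrees at most $d_k$, $d_k+1$ and $d_{k+1}$, respectively. We claim that

$$a_k^2-\|p^k\|^2\in\Sigma_{d_k},\qquad \varepsilon^2a_k^2-\|h^k\|^2\in\Sigma_{d_k+1}. \tag{2.1}$$

The first assertion is trivial for $k=0$. For each $k$ it implies the second, because

$$\varepsilon^2a_k^2-\|h^k\|^2=\varepsilon^2\big(a_k^2-\|p^k\|^2\big)+(s\circ p^k)^T(\varepsilon^2I-M^TM)(s\circ p^k).$$

To pass from $k$ to $k+1$, let $t=\sum_jq_j^k$ and $\tau=\varepsilon^2a_k^2/(4\theta_k)$. The second assertion gives $\tau-t\in\Sigma_{d_k+1}$, and

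$$a_{k+1}^2-\|p^{k+1}\|^2=\varepsilon^2(\tau-t)(\tau+t)+\sum_{j,l}\big(\varepsilon^2-(|M|^T|M|)_{jl}\big)q_j^kq_l^k.$$

The columns of $|M|$ have norm at most $\varepsilon$, so the coefficients in the last sum are nonnegative. Every term is thus a product of two members of $\Sigma_{d_k+1}$, and so belongs to $\Sigma_{d_{k+1}}$. This proves (2.1).

Now let $D=d_r+1$ and

$$y=s\circ\Big(\sum_{k\le r}p^k+\sum_{k<r}q^k\Big).$$

The entries of $y$ lie in $V_D$, and

$$\begin{aligned}s_i(y\pm My)_i={}&\Big(1-\sum_{k\le r}\theta_k\Big)+\sum_{k<r}\frac{(2\theta_ks_i\pm h_i^k)^2}{4\theta_k}\\&+\sum_{k<r}\sum_j\big(|m_{ij}|\pm m_{ij}s_is_j\big)q_j^k+\big(\theta_r\pm s_ih_i^r\big).\end{aligned}$$

The first term exceeds $1/2$. The second lies in $\Sigma_D$. So does the third, since $|m_{ij}|\pm m_{ij}s_is_j$ is the square of a linear function. The last lies in $\Sigma_D$ by (2.1), the inequality $\varepsilon a_r\le\theta_r$, and the identity

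$$2\theta_r(\theta_r\pm s_ih_i^r)=(\theta_rs_i\pm h_i^r)^2+\big(\theta_r^2-\|h^r\|^2\big)+\sum_{j\ne i}(h_j^r)^2.$$

Hence $A$ is hidden $\mathcal K^D$.

To cover $1+n^{-\alpha}$ it is enough to treat $\varepsilon=n^{-\alpha}/4$. Then $b=n^{1/2-3\alpha}/32$ and $\varepsilon^2/2=n^{-2\alpha}/32$. The condition on $r$ holds if $2^r(3\alpha-1/2)=2\alpha$, that is, if $\alpha=(D+1)/(6D-2)$. When $\alpha=1/6$, it holds for some $r$ with $2^r=O(\log n)$. This proves our first result.

**THEOREM 2.1.** *Let $r\ge0$ be an integer and let $D=2^{r+1}-1$. If $0<\varepsilon<1$ and $(2\varepsilon^3\sqrt n)^{2^r}\le\varepsilon^2/2$, then $(I+M)(I-M)^{-1}$ is hidden $\mathcal K^D$ for every real $n\times n$ matrix $M$ with $\|M\|\le\varepsilon$. In particular, $\mathcal K^D$ covers*

$$1+n^{-(D+1)/(6D-2)}.$$

*For a suitable $D=O(\log n)$, it covers $1+n^{-1/6}$.*

The degrees $1,3,7,15,\dots$ give the exponents $1/2,\,1/4,\,1/5,\,2/11,\dots$, which decrease to $1/6$.

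## 3. A Family of Positive Definite Matrices.

Let $n$ be a power of 2. Sylvester's construction gives a symmetric orthogonal matrix $H$ with entries $\pm n^{-1/2}$. For $\sigma\in Q$, put

$$H_\sigma=\operatorname{diag}(\sigma)H\operatorname{diag}(\sigma),\qquad A_\sigma=(I+\varepsilon H_\sigma)(I-\varepsilon H_\sigma)^{-1}.$$

The matrix $A_\sigma$ has eigenvalues $\kappa^{\pm1/2}$ and is a positive multiple of $I+\frac{\kappa-1}{\kappa+1}H_\sigma$.

Suppose that every $A_\sigma$ is hidden $\mathcal K$, where $\mathcal K$ has width $m\le2^n$. We shall average the factorizations $A_\sigma C_\sigma=B_\sigma$ to obtain a single vector of polynomials. Let $W_\sigma=(C_\sigma+B_\sigma)/2$, so that

$$C_\sigma=(I-\varepsilon H_\sigma)W_\sigma,\qquad B_\sigma=(I+\varepsilon H_\sigma)W_\sigma.$$

Choose polytopes $\Pi_i\subset K_i$ such that row $i$ of each $C_\sigma$ and each $B_\sigma$ is a positive multiple of a point of $\Pi_i$. The convex hull of these rows is one choice. For $t\in Q$, the independence condition shows that the convex hull of $\bigcup_it_i\Pi_i$ misses the origin. There is therefore a vector $z(t)\in\mathbb R^m$ with

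$$t_i\langle c,z(t)\rangle>0\qquad\text{for all }i\text{ and all }c\in\Pi_i. \tag{3.1}$$

These inequalities survive small perturbations, so we may assume that any $m$ of the vectors $z(t)$ are linearly independent.

Forster's theorem [6] applies to any finite set of at least $m$ vectors in $\mathbb R^m$ with this property. It gives a nonsingular $T$ such that the average of $(Tz)(Tz)^T/\|Tz\|^2$ over the set is $I/m$. Replace $z(t)$ by $Tz(t)/\|Tz(t)\|$, and apply $T^{-T}$ to the cones, the polytopes and the rows of the factors. Then multiply each pair $(C_\sigma,B_\sigma)$ by a suitable positive scalar. This preserves (3.1) and gives

$$\|z(t)\|=1,\qquad \mathbb E\,zz^T=I/m,\qquad \sum_i\|w_i^\sigma\|=1,$$

where $w_i^\sigma$ is row $i$ of $W_\sigma$.

Define functions of $s\in Q$ by

$$y(s)=\mathbb E_\sigma\big[\sigma\circ\big(W_\sigma z(\sigma\circ s)\big)\big],$$

$$g=Hy,\qquad u_i=s_iy_i,\qquad U=\sum_iu_i,\qquad R_i^\pm=u_i\pm\varepsilon g_i.$$

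Since $H\operatorname{diag}(\sigma)=\operatorname{diag}(\sigma)H_\sigma$, we have

$$R_i^\pm(s)=\mathbb E_\sigma\,\varphi_i^\pm(\sigma,\sigma\circ s),\qquad \varphi_i^\pm(\sigma,t)=t_i\big((I\pm\sigma_it_i\varepsilon H_\sigma)W_\sigma z(t)\big)_i. \tag{3.2}$$

Here $\varphi_i^\pm(\sigma,t)=t_i\langle c,z(t)\rangle$, where $c$ is row $i$ of $B_\sigma$ or of $C_\sigma$ according as $\pm\sigma_it_i$ is $1$ or $-1$. Both values are positive by (3.1), and their sum is $2t_i\langle w_i^\sigma,z(t)\rangle$. Hence $0<\varphi_i^\pm\le2$.

Extend each of $y_i,g_i,u_i,U,R_i^\pm$ to $x\in\mathbb C^n$ by its own multilinear expansion. A multilinear polynomial that is nonnegative on $Q$ is nonnegative on $[-1,1]^n$. We record four consequences of the construction.

First, $\varepsilon|g_j|\le u_j$ on $Q$. Since $y=Hg$, it follows that on $Q$

$$u_i=|y_i|\le n^{-1/2}\sum_j|g_j|\le \frac{U}{\varepsilon\sqrt n}.$$

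Also $0\le R_i^\pm\le2u_i$.

Second, $U(s)=\mathbb E_\sigma\sum_i|\langle w_i^\sigma,z(\sigma\circ s)\rangle|\le1$. For every $w\neq0$,

$$\mathbb E|\langle w,z\rangle|\ge\frac{\mathbb E\langle w,z\rangle^2}{\|w\|}=\frac{\|w\|}{m}.$$

Thus $U(0)=\mathbb E\,U\ge1/m$.

Third, the substitution $t=\sigma\circ s$ gives

$$\hat y_i(S)=\big\langle\mathbb E_\sigma\,\chi_S(\sigma)\sigma_iw_i^\sigma,\ \mathbb E_t\,\chi_S(t)z(t)\big\rangle.$$

By the Cauchy–Schwarz inequality and Parseval's identity, $\sum_S|\hat y_i(S)|\le1$. The coefficients of $u_i$ are a permutation of those of $y_i$. So $|u_i(x)|\le1$ and $|g_i(x)|\le\sqrt n$ whenever all $|x_j|\le1$.

Fourth, write $y_i=f_0+x_if_1$, where $f_0$ and $f_1$ do not involve $x_i$. Then $u_i=f_1+x_if_0$. On $[-1,1]^n$, the nonnegativity of $u_i$ at $x_i=\pm1$ gives $|f_0|\le f_1$, and so $\partial y_i/\partial x_i=f_1\ge u_i/2$. Let $v_i\in Q$ be column $i$ of $\sqrt n\,H$, and define $\nabla_if(x)=\frac{d}{d\theta}f(x+\theta v_i)|_{\theta=0}$. If $J$ is the Jacobian matrix of $y$, then

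$$\sum_i\nabla_ig_i=\sqrt n\operatorname{tr}(HJH)=\sqrt n\operatorname{tr}J\ge\sqrt n\,U/2.$$

These observations are collected in the next lemma.

**LEMMA 3.1.** *Let $n$ be a power of 2, and suppose that every $A_\sigma$ is hidden $\mathcal K$ for a row system of width $m\le2^n$. The polynomials constructed above satisfy $\sum_i(R_i^++R_i^-)=2U$, and:*

1. *$0\le R_i^\pm\le 2U/(\varepsilon\sqrt n)$ on $[-1,1]^n$.*
2. *$U\le1$ on $[-1,1]^n$, and $U(0)\ge1/m$.*
3. *$|R_i^\pm(x)|\le2\sqrt n$ for all $x\in\mathbb C^n$ with $\max_j|x_j|\le1$.*
4. *$\sum_i\nabla_i(R_i^+-R_i^-)\ge\varepsilon\sqrt n\,U$ on $[-1,1]^n$.*

For general $n$, take a power of 2 with $n/2<n'\le n$, and form the matrices $A_\sigma$ of order $n'$. If $\mathcal K$ covers $\kappa$, then each $A_\sigma\oplus I$ is hidden $\mathcal K$. Keeping the first $n'$ rows of its factors shows that $A_\sigma$ is hidden $(K_1,\dots,K_{n'})$. This system has the same width and, in the polyhedral case, no greater size.

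## 4. Infeasibility Proof for Linear Programs.

Let $n$ be a power of 2, let $\mathcal K$ be polyhedral of size $N\le2^n$, and suppose that every $A_\sigma$ is hidden $\mathcal K$. After restricting to the span of the cones, we have $m\le N$.

Only finitely many rows occur in the factorizations. For a sufficiently small $\delta\in(0,1/N)$, all the $i$th rows therefore lie in $G_i\Lambda_i$, where

$$\Lambda_i=\{\lambda:\ F_i\lambda=0,\ \lambda_a\ge\delta\,e^T\lambda\text{ for }1\le a\le N_i\}.$$

The nonzero members of $\Lambda_i$ are positive. In Section 3 we may thus use the polytopes $\Pi_i=\{G_i\lambda:\lambda\in\Lambda_i,\ e^T\lambda=1\}$. By (3.1) and Farkas's lemma, there are numbers $f_{ia}(t)\ge0$ with

$$t_i\langle G_i\lambda,z(t)\rangle=\sum_{a=1}^{N_i}(\lambda_a-\delta\,e^T\lambda)f_{ia}(t)\qquad(\lambda\in\Lambda_i).$$

The row that appears in $\varphi_i^\pm(\sigma,t)$ depends only on $\sigma$ and $t_i$. Separating the cases $t_i=1$ and $t_i=-1$, we express $\varphi_i^\pm$ as a sum of $2N_i$ products of a nonnegative function of $\sigma$ and a nonnegative function of $t$. Discard the products that vanish identically. Each remaining product is at most 2 everywhere, so it can be written as $2h(\sigma)f(t)$ with $h,f:Q\to[0,1]$.

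For such an $f$, Chang's inequality (see [8]) states that

$$\sum_j\hat f(\{j\})^2\le2(\mathbb Ef)^2\log(1/\mathbb Ef).$$

To verify it, put $x_j=\hat f(\{j\})/\mathbb Ef$. Jensen's inequality gives

$$\exp(\|x\|^2)\le\frac{\mathbb E_s\big[f(s)\exp\langle x,s\rangle\big]}{\mathbb Ef}\le\frac{\exp(\|x\|^2/2)}{\mathbb Ef}.$$

By (3.2), the product $2hf$ contributes to $R_i^\pm$ the polynomial with coefficients $2\hat h(S)\hat f(S)$. Its value at the origin is $2\mu$, where $\mu=\mathbb Eh\,\mathbb Ef$. By the Cauchy–Schwarz inequality, its derivative there along $v_i$ has modulus at most

$$4\mu\sqrt{\log(1/\mathbb Eh)\log(1/\mathbb Ef)}\le2\mu\log(1/\mu).$$

There are at most $4N$ products in all, and their numbers $\mu$ add up to $U(0)\ge1/N$. Part 4 of Lemma 3.1 and the concavity of the logarithm give

$$\varepsilon\sqrt n\,U(0)\le2\sum\mu\log\frac1\mu\le2U(0)\log\frac{4N}{U(0)}\le4U(0)\log(2N).$$

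Hence $\log(2N)\ge\varepsilon\sqrt n/4$, an inequality that is trivial when $N>2^n$. The reduction at the end of Section 3 now yields a bound for every order.

**THEOREM 4.1.** *If a polyhedral row system of order $n\ge2$ and size $N$ covers $\kappa$, then*

$$N\ge\tfrac12\exp\big(\varepsilon\sqrt n/6\big).$$

Polynomial size thus forces $\kappa-1=O(n^{-1/2}\log n)$. Among polyhedral row systems of polynomial size, diagonal dominance achieves the largest $\kappa-1$ up to a logarithmic factor.

## 5. Infeasibility Proof for Arbitrary Cones.

Assume the hypotheses of Lemma 3.1, and also $\varepsilon\sqrt n\ge1$. Without the nonnegative products of Section 4, we have less control of the derivatives at the origin. We move instead to a point near which $U$ cannot grow quickly.

Put $\ell=\log m$, $\beta=6\log n$, $k=\ell/\log n$, and

$$\Phi(x)=\Big(\frac1n\sum_j\cosh\beta x_j\Big)^k.$$

Let $x^*$ maximize $U/\Phi$ on $[-1,1]^n$, and let $U^*=U(x^*)$. Comparison with the origin gives $U^*/\Phi(x^*)\ge1/m$. Since $\Phi\ge1$ and $U\le1$, we get $U^*\ge1/m$ and $\Phi(x^*)\le m=n^k$. Therefore $\exp(\beta|x_j^*|)\le2n^2\le n^3$, and

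$$|x_j^*|\le1/2\qquad\text{for all }j.$$

Fix $i$. The entries of $v_i$ are $\pm1$, so the addition formula for $\cosh$ gives

$$\frac{\Phi(x^*+\theta v_i)}{\Phi(x^*)}=(\cosh\beta\theta+a\sinh\beta\theta)^k\qquad(\theta\in\mathbb R)$$

for some $a\in[-1,1]$. Hoeffding's lemma [7], applied to a random sign of mean $a$, says that $\cosh w+a\sinh w\le\exp(aw+w^2/2)$. By the choice of $x^*$, for $-1/2\le\theta\le1/2$,

$$U(x^*+\theta v_i)\le U^*\exp\psi(\theta),\qquad\text{where }\ \psi(\theta)=6a\ell\theta+18\ell\theta^2\log n. \tag{5.1}$$

Let $R$ be either $R_i^+$ or $R_i^-$. Define

$$L=\frac{2U^*}{\varepsilon\sqrt n},\qquad \rho=\frac1{12\sqrt{\log n}},\qquad f(\theta)=\frac{R(x^*+\theta v_i)}{L\exp\psi(\theta)}.$$

The function $f$ is entire, and $2\rho<1/2$. By (5.1) and part 1 of Lemma 3.1, we have $0\le f\le1$ on $[-\rho,\rho]$. For complex $\theta$ with $|\theta|\le2\rho$,

$$|\psi(\theta)|\le\frac{\ell}{\sqrt{\log n}}+\frac\ell2\le2\ell.$$

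Part 3 of the lemma and the bound $1/L\le m\sqrt n/2$ then give $|f(\theta)|\le nm^3\le m^4$.

Let $d=\lceil5\log_2m\rceil$. By Cauchy's estimates, the Taylor polynomial of $f$ of degree $d$ differs from $f$ on $[-\rho,\rho]$ by at most $m^42^{-d}\le1/m$. Adding $1/m$ to it produces a real polynomial $p$ with

$$0\le p\le2\ \text{ on }[-\rho,\rho],\qquad p(0)=f(0)+1/m,\qquad p'(0)=f'(0).$$

The Bernstein–Szegő inequality [2, Section 5.1] states that a real trigonometric polynomial $T$ of degree at most $d$ with $|T|\le1$ satisfies $(T')^2+d^2T^2\le d^2$. Applying it to $T(\omega)=p(\rho\sin\omega)-1$ at $\omega=0$, we obtain

$$\rho^2p'(0)^2\le d^2p(0)\big(2-p(0)\big)\le2d^2p(0).$$

Now $\nabla_iR(x^*)=L\big(f'(0)+6a\ell f(0)\big)$, and $f(0)\le\sqrt{p(0)}$ because $0\le f(0)\le1$. It follows that

$$|\nabla_iR(x^*)|\le\Gamma L\sqrt{\frac{R(x^*)}L+\frac1m},\qquad\text{where }\ \Gamma=\frac{\sqrt2\,d}{\rho}+6\ell. \tag{5.2}$$

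Since $d\le6\log_2m$, we have $\Gamma\le155\,\ell\sqrt{\log n}$.

Sum (5.2) over the $2n$ polynomials $R_i^\pm$. The quantities under the square roots add up to

$$\frac{2U^*}L+\frac{2n}m\le\varepsilon\sqrt n+2\le3\varepsilon\sqrt n.$$

Part 4 of Lemma 3.1 and the Cauchy–Schwarz inequality give

$$\varepsilon\sqrt n\,U^*\le\Gamma\cdot\frac{2U^*}{\varepsilon\sqrt n}\cdot\sqrt{6\varepsilon n^{3/2}}.$$

Hence $\Gamma\ge\varepsilon^{3/2}n^{1/4}/(2\sqrt6)$, and so

$$\log m\ge\frac{\varepsilon^{3/2}n^{1/4}}{760\sqrt{\log n}}.$$

This inequality also holds in the excluded cases. If $m>2^n$, the left side exceeds $n\log2$. If $\varepsilon\sqrt n<1$, the right side is less than $\log2$. Passing to general $n$ as in Section 3 costs a factor of at most $2^{1/4}$, and we arrive at the main lower bound.

**THEOREM 5.1.** *If a row system of order $n\ge2$ and width $m$ covers $\kappa$, then*

$$m\ge\exp\left(\frac{\varepsilon^{3/2}n^{1/4}}{1000\sqrt{\log n}}\right).$$

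For $\kappa=1+n^{-\alpha}$ we have $n^{-\alpha}/6<\varepsilon<n^{-\alpha}/4$. Theorems 2.1, 4.1 and 5.1 therefore combine as follows.

**COROLLARY 5.2.** *Fix $\alpha\ge0$, let $\kappa=1+n^{-\alpha}$, and let $n\to\infty$.*

1. *The least size of a polyhedral row system covering $\kappa$ is at most $2n(n-1)$ if $\alpha\ge1/2$. It is $\exp(\Omega(n^{1/2-\alpha}))$ if $\alpha<1/2$.*
2. *The least width of a row system covering $\kappa$ is bounded by a polynomial in $n$ if $\alpha>1/6$, and by $n^{O(\log n)}$ if $\alpha=1/6$. It is $\exp\big(\Omega(n^{(1-6\alpha)/4}/\sqrt{\log n})\big)$ if $\alpha<1/6$.*

Our arguments do not decide whether polynomial width suffices at $\alpha=1/6$ itself. They also leave open the width needed to cover a fixed condition number, which lies between $\exp(n^{1/4-o(1)})$ and $2^n$.
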